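# Sample-Size Thresholds for Weighted Score Matching: Gram Rank and Existence in Pairwise Sieve Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations weighted score matching needs in order to have a unique solution in a pairwise log-density sieve with $d$ basis functions per variable. For $d\ge2$ and every analytic basis, the empirical Gram matrix of the full model on $p$ variables almost surely has the largest rank that counting allows. The unrestricted loss therefore has a unique minimizer exactly when $n\ge d+d^2(p-1)/2$. With the usual boundary weights, partially and jointly penalized objectives are almost surely unbounded below at small penalties once $n$ is at least two below this threshold. On a graph with maximum subgraph density $\rho$, the threshold lies between $d+d^2\rho$ and $d+(d^2+2)\rho$, whatever the number of variables. The lower bound, rounded up, is exact for forests. It is exact for every graph when the basis consists of at least two Gaussian kernels.

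## 1 Introduction

Score matching fits a density without evaluating its normalizing constant (Hyvärinen, 2005), and boundary weights adapt it to bounded domains (Liu et al., 2022). Fan et al. (2026) apply it to log densities of the form
$$
\phi(x)=\sum_{i=1}^p\sum_{r=1}^d\beta_{ir}L_r(x_i)+\sum_{i<j}\sum_{r,s=1}^d\gamma_{ijrs}L_r(x_i)L_s(x_j),
$$
with $D=pd+\binom p2d^2$ coefficients. Their density estimator inverts an empirical Gram matrix. Their graph estimators add a group penalty on the interactions (P-WSM) or on all components (Joint-WSM), and are tuned through unpenalized refits on selected graphs.

Each of these steps can fail to have a solution. Fan et al. note that the Gram matrix is singular when $np<D$. At fixed $p$, they prove invertibility with high probability when $d^4\log(eD)=o(n)$. They also give an example with two observations in which P-WSM has no minimizer. We ask at what sample size the estimators begin to exist, and how that size depends on the graph.

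The closest earlier work is Gaussian. Forbes and Lauritzen (2015) gave a linear-algebraic criterion for existence of the score matching estimator and conjectured that a parameter count decides it in Gaussian graphical models. Gross and Sullivant (2018) showed that the Gaussian threshold is governed by generic rigidity, so that the count fails even when imposed on every subgraph; see also Bernstein (2026). Their vertex-deletion argument extends to sieves, but can overstate the threshold by nearly a factor of two. Outside the Gaussian case, Yu et al. (2019) observed that penalized score matching losses can be unbounded, and Smedira et al. (2026) give finite-sample recovery bounds for polynomial families. We know of no earlier exact threshold for tensor-product sieves.

Our question is also one of interpolation: when does a nonconstant function in the sieve have a critical point at every observation? Alexander and Hirschowitz (1995) and Brambilla and Ottaviani (2011) treat related conditions, which include function values, on all polynomials of a given total degree. Cruickshank et al. (2023) connect such problems with graphs and hypergraphs carrying one measurement per edge. Here each edge carries $d^2$ features built from the same $d$ univariate functions.

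**Contributions.** We prove three groups of results.

First, for $d\ge2$, the necessary condition $np\ge D$ is almost surely sufficient, with no exceptional $p$, $d$, or analytic basis. This gives existence along the whole penalty path. We also show that nonexistence at small penalties has probability one at all smaller sample sizes, except possibly the largest.

Second, for every graph and analytic basis, we locate the threshold within a factor $1+2/d^2$ of a subgraph count. For forests we obtain the exact rank.

Third, for Gaussian kernel bases with $d\ge2$, we obtain the exact rank for every graph and sample size.

Section 2 sets up the problem, and Section 3 states the results. Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Weighted score matching on a graph: model, Gram matrix, and counting bound

### 2.1 Pairwise sieve and empirical loss

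Let $\mathcal X$ be a bounded open interval, and let $X=(x^1,\ldots,x^n)$ be a sample of points in $\mathcal X^p$.

**Assumption 1 (Basis, weights, and sampling).**

1. The functions $L_1,\ldots,L_d$ are real analytic on $\mathcal X$, and $1,L_1,\ldots,L_d$ are linearly independent.
2. Each weight $g_i=g_i(x_i)$ is positive and absolutely continuous on $\mathcal X$.
3. The sample has a joint Lebesgue density.

This assumption is in force throughout. It covers the monomial, trigonometric, and cosine bases of Fan et al. (2026). It requires neither independent observations nor a correctly specified model.

For a graph $G=([p],E)$, let $\mathcal F_G$ be the span of the features $L_r(x_i)$, $i\in[p]$, and $L_r(x_i)L_s(x_j)$, $\{i,j\}\in E$. We identify functions that differ by a constant, so centering the basis does not change $\mathcal F_G$. The empirical loss is
$$
M_n(\phi)=\frac1n\sum_{k=1}^n\sum_{i=1}^p\Big[\tfrac12g_i(\partial_i\phi)^2+g_i'\,\partial_i\phi+g_i\,\partial_i^2\phi\Big](x^k).
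$$
Its Hessian on $\mathcal F_G$ is the Gram matrix $\widehat\Gamma_G$. Because the weights are positive,
$$
\ker\widehat\Gamma_G=\{\eta\in\mathcal F_G:\nabla\eta(x^k)=0\text{ for all }k\}.
$$
The loss has a unique minimizer on $\mathcal F_G$ exactly when this kernel is zero. By analyticity, its dimension is almost surely a constant depending only on $G$, $n$, and the basis. Following Gross and Sullivant (2018), we call the least $n$ at which this constant is zero the *score matching threshold* $\operatorname{smt}(G)$.

### 2.2 The counting bound

Let $e(U)$ be the number of edges inside $U\subseteq[p]$. There are $d|U|+d^2e(U)$ features in the variables $x_U$, and the sample imposes $n|U|$ conditions on them. Hence, for every sample,
$$
\dim\ker\widehat\Gamma_G\ \ge\ \delta_G(n):=\max_{U\subseteq[p]}\{d|U|+d^2e(U)-n|U|\},\tag{1}
$$
where the empty set contributes zero. Define
$$
\rho(G)=\max_{U\ne\emptyset}\frac{e(U)}{|U|},\qquad n_*(G)=\lceil d+d^2\rho(G)\rceil .
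$$
Then $\operatorname{smt}(G)\ge n_*(G)$. The density $\rho(G)$ can be computed in polynomial time (Picard and Queyranne, 1982).

Let $\kappa(G)$ be the degeneracy of $G$, the largest minimum degree of an induced subgraph. It satisfies $\kappa(G)\le2\rho(G)$. At a vertex $i$ of minimum degree, $\partial_i\eta$ lies in a space of dimension at most $d+d^2\kappa(G)$. Deleting such vertices in turn gives
$$
\operatorname{smt}(G)\le d+d^2\kappa(G).\tag{2}
$$
This is the sieve version of the core bound of Gross and Sullivant (2018). For regular graphs $\kappa=2\rho$, so (1) and (2) are far apart.

## 3 Theoretical results

### 3.1 Unrestricted density estimation

**Theorem 1 (Rank of the full Gram matrix).** *Let $d\ge2$, and let $G$ be complete. For all $n$ and $p$, almost surely,*
$$
\operatorname{rank}\widehat\Gamma_G=\min\{np,\ D\}.
$$
*In particular, $\operatorname{smt}(G)=\lceil d+d^2(p-1)/2\rceil$.*

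At this sample size, a single partial derivative has nearly twice as many coefficients as observations when $p$ is large. Invertibility arises because each interaction is shared between two partial derivatives.

**Remark 1 (One basis function is not enough).** Take $d=1$ and $L_1(x)=x$. The kernel corresponds to symmetric matrices with zero diagonal that annihilate the differences $x^k-x^1$. For $n\le p$, its dimension is at least $\binom{p-n+2}{2}-p$. It is therefore nonzero at $p=5$, $n=3$, although $np=D$. For large $p$ the threshold is $p-O(\sqrt p)$, about twice the count.

### 3.2 Existence of P-WSM and Joint-WSM

Both estimators minimize $M_n(\phi)+\lambda J(\phi)$ over the full model. We use only that the penalty $J$, which depends on the sample, is a finite seminorm.

**Theorem 2 (Existence along the penalty path).** *Let $d\ge2$.*

*(i) If $np\ge D$, then almost surely both objectives have unique minimizers for all $\lambda\ge0$.*

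*(ii) Suppose $(n+1)p<D$. Suppose also that there are finitely many positive analytic functions on $\mathcal X$ such that, at every point, each $g_i$ equals one of them. Then almost surely both objectives are unbounded below for all sufficiently small $\lambda\ge0$.*

The condition in (ii) holds for $(1-|x|/\pi)^2$ on $(-\pi,\pi)$, for polynomial weights positive on $\mathcal X$, and for capped versions of these. The example of Fan et al. (2026) has $p=d=n=2$. They obtain nonexistence there with positive probability, and part (ii) shows that the probability is one.

**Remark 2 (The remaining sample size).** Part (ii) cannot be extended to $n=\operatorname{smt}(G)-1$ in this generality. With $p=1$, cubic polynomials, and $n=2$, the kernel is spanned by a function with $\eta'(x)=(x-x^1)(x-x^2)$. Thus $\eta''(x^1)+\eta''(x^2)=0$. The loss is bounded below whenever both observations fall where a capped weight is constant.

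### 3.3 Estimation on a given or selected graph

**Theorem 3 (All graphs and all analytic bases).** *Let $d\ge1$.*

*(i) If $G$ is a forest, then $\dim\ker\widehat\Gamma_G=\delta_G(n)$ almost surely, for every $n$.*

*(ii) If $G$ has at least one edge, then $n_*(G)\le\operatorname{smt}(G)\le n_*(G)+\kappa(G)-1$.*

*Consequently, every graph satisfies*
$$
d+d^2\rho(G)\ \le\ \operatorname{smt}(G)\ \le\ d+(d^2+2)\rho(G).
$$

The additive gap in (ii) depends only on the degeneracy. It does not grow with the sieve size or with the number of variables. For one standard family of bases it can be removed.

**Theorem 4 (Exact rank for Gaussian kernels).** *Let $d\ge2$ and $L_r(x)=\exp\{-(x-c_r)^2/(2\sigma^2)\}$, with any distinct centers and any $\sigma>0$. For every graph $G$ and every $n$, almost surely $\dim\ker\widehat\Gamma_G=\delta_G(n)$. In particular,*
$$
\operatorname{smt}(G)=\lceil d+d^2\rho(G)\rceil .
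$$

Thus a subgraph count, which fails for Gaussian graphical models, is exact for these nonparametric models.

**Corollary 1 (Refits and likelihood).** *With probability one, the unpenalized fit on $\mathcal F_G$ exists uniquely for all graphs $G$ with $\operatorname{smt}(G)\le n$ simultaneously. This includes any data-selected graph with at most $s$ edges if $n\ge d+(d^2+2)\sqrt{s/2}$. If the basis extends continuously to the closed interval, the maximum likelihood estimator in each of these models also exists.*

*Proof.* There are finitely many graphs on $[p]$, and $e(U)\le\min\{s,|U|^2/2\}$ gives $\rho\le\sqrt{s/2}$. For the last claim we follow Proposition 3 of Forbes and Lauritzen (2015). If the concave log likelihood has no maximizer, it is nondecreasing along some direction $\eta\ne0$. This forces $n^{-1}\sum_k\eta(x^k)\ge\sup\eta$. Every observation is then an interior maximizer of $\eta$, so $\eta\in\ker\widehat\Gamma_G$. ∎

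## 4 Examples

The table evaluates the formulas above. Its first three rows use dimensions from the empirical studies of Fan et al. (2026).

| Graph | $d$ | Threshold for every analytic basis | Bound (2) |
|---|---|---|---|
| Complete, $p=18$ | 2 | 36 | 70 |
| Complete, $p=6$ | 4 | 44 | 84 |
| Tree, $p=8$ | 4 | 18 | 20 |
| 10-regular, any $p$ | 4 | between 84 and 93 | 164 |

In the first row, 36 observations supply 648 equations for 648 coefficients, and none is redundant. In the last row, the threshold is 84 for Gaussian kernels.

## 5 Conclusion

With at least two basis functions per variable, counting gives the exact existence threshold for the full pairwise sieve, for forests, and for every graph under a Gaussian kernel basis. In all other cases it is accurate to a factor $1+2/d^2$.

We have not proved that the count is exact for polynomial or trigonometric bases on every graph. By Lemma S.1 below, the monomial case would imply all others. Our results also do not bound the condition number of the Gram matrix near the threshold.

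## A Notation and preliminary lemmas

An analytic matrix function on a connected open set attains its maximal rank outside a closed null set. A sample is *generic* if it and all its ordered subsamples avoid these null sets for the matrices under discussion. For spaces spanned by monomials we work on $\mathbb R^p$, and generic means that the $np$ coordinates are algebraically independent over $\mathbb Q$. A linear map has *full rank* if it is injective or surjective.

Choosing points one at a time gives the following fact.

**(E)** On a fixed finite-dimensional space $V$ of analytic functions, evaluation at $n$ generic points has rank $\min\{n,\dim V\}$. In particular, if its rank is less than $n$, it is injective.

For a finite-dimensional space $\mathcal F$ of analytic functions modulo constants, let $R(X)$ be the map $\phi\mapsto(\nabla\phi(x^k))_{k\le n}$. Write $K=K(X)$ for its kernel and
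$$
N=N(X)=\Big\{v\in(\mathbb R^p)^n:\ \sum_kv^k\cdot\nabla\phi(x^k)=0\text{ for all }\phi\in\mathcal F\Big\}
$$
for its left kernel. Borrowing terms from rigidity theory, call coordinate $i$ *stressed* if $\partial_i\eta\not\equiv0$ for some $\eta\in K$. Call it *flexible* if $v_i^k\ne0$ for some $v\in N$ and some $k$. Both are rank conditions, so they agree across generic samples of a given size. If $i$ is flexible, symmetry among the observations shows that a general $v\in N$ has $v_i^k\ne0$ for every $k$.

Let $\mathcal F(U)$ consist of the functions in $\mathcal F$ that depend only on $x_U$. We use the following reduction repeatedly.

**(R)** If $U$ is the set of stressed coordinates, then $K$ is also the kernel for $\mathcal F(U)$, regarded as a space in $|U|$ variables. If that problem has no flexible coordinate, then $\dim K=\dim\mathcal F(U)-n|U|$. By the argument for (1), this is then the maximum of the same expression over all subsets.

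**Lemma S.1 (Monomials are the worst case).** *The generic rank of $R$ on $\mathcal F_G$ is at least its generic rank for the basis $x,\ldots,x^d$.*

*Proof.* The analytic functions $L_1',\ldots,L_d'$ are linearly independent, so their Wronskian is nonzero at some $c\in\mathcal X$. After taking linear combinations and subtracting constants, we may assume $L_r(c+u)=u^r+O(u^{d+1})$. Then $\varepsilon^{-r}L_r(c+\varepsilon u)\to u^r$, together with all derivatives. At the sample $x_i^k=c+\varepsilon u_i^k$, a row and column rescaling of $R$ converges to the monomial matrix at $(u^k)$. Rank is lower semicontinuous. ∎

**Lemma S.2 (Differentiation at constant rank).** *If an analytic matrix $R(\tau)$ has constant rank near $0$, then $v^\top R'(0)\eta=0$ whenever $R(0)\eta=0$ and $v^\top R(0)=0$. In particular, wherever $R(X)$ attains its generic rank,*
$$
\nabla^2\eta(x^k)\,v^k=0\qquad(\eta\in K,\ v\in N,\ k\le n).\tag{S.1}
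$$

*Proof.* Extend $\eta$ to an analytic solution of $R(\tau)\eta(\tau)=0$, differentiate, and multiply by $v^\top$. For (S.1), vary each $x_i^k$ in turn. ∎

Identity (S.1) is the classical one behind contact loci of defective varieties (Chiantini and Ciliberto, 2002).

**Lemma S.3 (Values and one derivative).** *Let $V$ be a space of analytic functions of a scalar $t$, of dimension $d\ge2$. Let $S$ be an $m$-dimensional space of analytic functions of $y$. Both domains are connected. At generic points $(t_k,y^k)$, $k\le n$, the functionals $F(t_k,y^k)$ and $\partial_tF(t_k,y^k)$ have rank $\min\{2n,dm\}$ on $V\otimes S$.*

*Proof.* Let $n$ be the first failure, and let $Q_n\subseteq Q_{n-1}$ be the common kernels for $n$ and $n-1$ points. One further generic value lowers the dimension of any nonzero space. Hence $\dim Q_{n-1}\ge2$, and $Q_n$ has codimension one in it.

At every point, the two functionals are therefore dependent on $Q_{n-1}$, so
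$$
F\,\partial_t\tilde F-\tilde F\,\partial_tF\equiv0\qquad(F,\tilde F\in Q_{n-1}).\tag{S.2}
$$
Choose $\tilde F$ with $\tilde F(t_n,y^n)\ne0$. For $F\in Q_n$, (S.2) makes $F(\cdot,y^n)$ a constant multiple of $\tilde F(\cdot,y^n)$, and the constant is zero. By symmetry, $F(\cdot,y^k)\equiv0$ for all $k$.

Thus $Q_n=V\otimes S_0$, where $S_0=\{h\in S:h(y^k)=0\text{ for all }k\}$ is nonzero. For independent $f_1,f_2\in V$ and nonzero $h\in S_0$, the pair $f_1h,f_2h$ contradicts (S.2). ∎

## B Proof of Theorem 3

By Lemma S.1 and (1), it suffices to treat monomials. For later use we allow any space $\mathcal F$ spanned by finitely many monomials, each involving at most two variables. Its graph joins two variables that occur in a common monomial.

Write $\mathcal D_i=\partial_i\mathcal F$. Say that $\mathcal F$ is *closed at $i$* if $\mathcal D_i\subseteq\mathcal F$ modulo constants. In that case $(x_i-c)\mathcal D_i\subseteq\mathcal F$ for every $c$. In this appendix $X$ is generic.

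### B.1 Local constraints at a flexible coordinate

**Lemma S.4.** *Let $i$ be flexible and $\eta\in K$. If $\partial_i\partial_j\eta\equiv0$ for every flexible $j\ne i$, then $\partial_i\eta\equiv0$.*

*Proof.* Let $\mathcal F'$ be spanned by the monomials of $\mathcal F$ containing no flexible variable other than $x_i$. Then $\partial_i\eta\in\partial_i\mathcal F'$. Each $v\in N$ satisfies $\sum_kv_i^kh(x^k)=0$ for all $h\in\partial_i\mathcal F'$. Evaluation on this space therefore has rank less than $n$, and is injective by (E). Since $\partial_i\eta$ vanishes at the sample, it is zero. ∎

For a flexible $i$, let $A$ consist of $i$ and its flexible neighbors. Define
$$
\Sigma_k=\{z\in\mathbb R^A:\ \partial_i\eta(z,x^k_{A^c})=0\text{ for all }\eta\in K\}.
$$
Call $\Sigma_k$ *thin* if the velocities at $x_A^k$ of smooth curves in $\Sigma_k$ lie in finitely many lines. This holds if $\Sigma_k$ is locally contained in a smooth curve. It also holds if $|A|=2$ and $\Sigma_k\ne\mathbb R^2$, because each velocity is a zero of the lowest-order Taylor form of a nonzero defining polynomial.

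**Lemma S.5.** *If $i$ is flexible and stressed, and $\mathcal F$ is closed at $i$, then some $\Sigma_k$ is not thin.*

*Proof.* Suppose every $\Sigma_k$ is thin. Choose an analytic section $v(\cdot)$ of $N(\cdot)$ near $X$ with $v_i^k\ne0$ for all $k$. Its entries at nonflexible coordinates vanish identically, since generic samples are dense.

*Step 1: move one observation.* To move point $k$, solve $\dot x^k=v^k$ with the other points fixed. By (S.1), $\dot R\eta=0$ for every $\eta$ in the current kernel. Any analytic section $\eta(\tau)$ of the kernel therefore satisfies $R\dot\eta=0$. Hence the kernel is constant along the motion.

Let $X(\tau)$ result from moving point $k$ from $X$, and let $z_k(\tau)$ be its position. Now move a point $l\ne k$, starting from $X(\tau)$. The kernel remains $K$, and nonflexible coordinates stay fixed. Since $\partial_i\eta$ depends only on $x_i$ and its neighbors, the $A$-coordinates of point $l$ trace a curve in $\Sigma_l$ through $x_A^l$.

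The initial velocity of this curve is $v_A^l(X(\tau))$. It is nonzero and continuous in $\tau$. Thinness therefore makes it a multiple of $v_A^l(X)$.

*Step 2: find functions constant along all the motions.* Let $\mathcal F_i$ consist of the functions in $\mathcal F$ depending only on $x_i$ and its neighbors. Put
$$
W=\{\phi\in\mathcal F_i:\ v^l(X)\cdot\nabla\phi(x^l)=0\text{ for all }l\}.
$$
These $n$ functionals sum to zero, so $W$ has codimension at most $n-1$ in $\mathcal F_i$. For $\phi\in W$ and every $k$, Step 1 gives
$$
\frac{d}{d\tau}\phi(z_k(\tau))=-\sum_{l\ne k}v^l(X(\tau))\cdot\nabla\phi(x^l)=0 .
$$

*Step 3: multiply by $x_i-c$.* The coordinate $z_{k,i}(\tau)$ is nonconstant. The germs $1/(z_{k,i}(\tau)-c)$, for $c\ne x_i^k$, are therefore linearly independent. Only finitely many lie in the finite-dimensional space $\{h\circ z_k:h\in\mathcal D_i\}$. Choose $c$ different from all $x_i^k$ and from these exceptional values, for every $k$.

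If $h\in\mathcal D_i$ and $(x_i-c)h\in W$, then $(x_i-c)h$ is constant along each $z_k$. The choice of $c$ forces each constant to be zero, so $h(x^k)=0$ for all $k$. Such $h$ form a subspace of codimension at most $n-1$. By (E), evaluation is injective on $\mathcal D_i$. Thus $i$ is not stressed, a contradiction. ∎

### B.2 Forests

**Proposition S.1.** *Suppose the graph of $\mathcal F$ is a forest, and $\mathcal F$ is closed at every coordinate with at most one exception. Then*
$$
\dim K=\max_U\{\dim\mathcal F(U)-n|U|\}.
$$

*Proof.* The hypotheses pass to each $\mathcal F(U)$. By (R), we may assume that every coordinate is stressed, and must show that none is flexible.

Otherwise, consider the forest induced on the flexible coordinates. By Lemma S.4 it has no isolated vertex, so it has at least two leaves. Choose a leaf $i$ at which $\mathcal F$ is closed, and write $A=\{i,j\}$.

Lemma S.5 gives $\Sigma_k=\mathbb R^2$ for some $k$. For $\eta\in K$, the derivative $\partial_j\partial_i\eta$ then vanishes on this plane. It depends only on $(x_i,x_j)$, so it vanishes identically. Lemma S.4 shows that $i$ is not stressed, a contradiction. ∎

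This proves part (i).

### B.3 Graphs with a cycle

We use the stationarity argument of Ådlandsvik (1988), combined with a group action as in Blomenhofer and Casarotti (2023). Their bound loses the dimension of the underlying variety, which here would be $p$. Applying the argument to one row of a Hessian reduces the loss to the degeneracy.

*Proof of Theorem 3(ii).* By part (i) we may assume that $G$ has a cycle. Then $\rho(G)\ge1$ and $n_*>d^2$. Put $n=n_*+\kappa-1$, and suppose the kernel at size $n$ is nonzero. Restrict to its stressed coordinates, keeping the original values of $n_*$ and $\kappa$.

Every remaining coordinate is also stressed at size $n_*$. At that size $R$ has a nonzero kernel and at least as many rows as columns, so some coordinate is flexible. Below, flexibility always refers to size $n_*$. Choose a flexible $i$ with at most $\kappa$ flexible neighbors, so that $|A|\le\kappa+1$.

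For a generic sample $X$ of size $\nu\ge n_*$, define
$$
H(X)=\{(\partial_j\partial_i\eta(x^1))_{j\in A}:\eta\in K(X)\}\subseteq\mathbb R^A,\qquad h_\nu=\dim H(X).
$$
Adding observations can only shrink $H(X)$.

*Step 1: $h_{n_*}\le\kappa-1$.* Suppose $h_{n_*}\ge|A|-1$. By symmetry and the implicit function theorem, every $\Sigma_k$ is locally contained in a smooth curve. This contradicts Lemma S.5, so $h_{n_*}\le|A|-2$.

*Step 2: $H(X)$ contains no standard basis vector.* At size $n_*$, row $i$ of (S.1) makes $H(X)$ orthogonal to $v_A^1$ for all $v\in N$. For each $j\in A$, some such $v$ has $v_j^1\ne0$. The claim passes to larger samples by inclusion.

*Step 3: if $h_{\nu+1}=h_\nu$, then $h_\nu=0$.* Under this equality, deleting any point other than $x^1$ from a generic sample of size $\nu+1$ leaves $H$ unchanged. Exchanging points one at a time gives $H(X)=H(X')$ for samples of size $\nu$ that share $x^1$ and are otherwise jointly generic. Comparison with a third sample extends this to any two generic samples sharing $x^1$.

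Let $\Lambda$ be an invertible rational diagonal matrix, and let $X'$ have points $x^1+\Lambda(x^k-x^1)$. The monomial sieve is invariant under this change of variables, so $H(X)=H(X')=\Lambda_A^{-1}H(X)$. A subspace invariant under all such matrices is spanned by standard basis vectors. By Step 2 it is zero.

Steps 1 and 3 give $h_n=0$. Let $\eta$ lie in the kernel at size $n$, and let $j\in A\setminus\{i\}$. By symmetry, $\partial_j\partial_i\eta$ vanishes at all $n>d^2$ observations. It belongs to a fixed space of dimension $d^2$, so it is zero by (E). Lemma S.4, applied to the first $n_*$ observations, gives $\partial_i\eta\equiv0$. This contradicts the fact that $i$ is stressed at size $n$. ∎

The final display of Theorem 3 follows from $\kappa\le2\rho$, together with part (i) for edgeless graphs.

## C Proof of Theorem 1

We again work with monomials. The proof adds one variable at a time and moves most observations toward a hyperplane. This kind of specialization comes from the Horace method (Alexander and Hirschowitz, 1995); Ballico (2024) uses it to add a one-dimensional factor. Here the residual problem reduces to a star, which Proposition S.1 solves.

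The case $p=1$ is (E). Assume the theorem for $q=p-1\ge1$ variables, and write $D_q$ and $D_p$ for the two model dimensions. Denote the variables by $(t,y)\in\mathbb R\times\mathbb R^q$, and put
$$
S=\operatorname{span}\{1,\ y_j^s:j\le q,\ 1\le s\le d\},\qquad m=\dim S=1+dq.
$$
Each function in the model is $\phi_0(y)+\sum_{r=1}^dt^r\phi_r(y)$, where $\phi_0$ lies in the $q$-variable model and $\phi_r\in S$. Thus $D_p=D_q+dm$. Write
$$
n_0=\lfloor D_q/q\rfloor=am+b,\quad 0\le b<m,\qquad k_0=D_q-n_0q .
$$
Since $D_q/q=d+d^2(q-1)/2<dm$, we have $a<d$. Moreover,
$$
k_0=0\quad\text{or}\quad a\ge1.\tag{S.3}
$$
Indeed, $D_q/q$ is an integer if $q=1$ or $d=2$. Otherwise $D_q/q-m=(q-1)d(d-2)/2-1>0$. This is the only use of $d\ge2$.

It suffices to treat $n=n_0+\nu$ with $\nu\ge0$. We have $n_0p\le D_p$, so the case $\nu=0$ gives independent rows at size $n_0$, and hence at all smaller sizes.

Fix generic $y^1,\ldots,y^{n_0}$. Any $m$ or fewer of them give independent evaluations on $S$. Let $K_0$ be their kernel in the $q$-variable model. By induction, $\dim K_0=k_0$.

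*Step 1: the residual problem.* For $0\le c\le d$, let $\mathcal R_c=\bigoplus_{c<r\le d}t^rS$. We claim that gradient evaluation at almost every $\nu$-tuple in $\mathbb R^p$ has full rank on $K_0\oplus\mathcal R_c$. We may assume $\nu\ge1$.

By induction at size $n_0+1$, the gradient at some point $y^*$ is injective on $K_0$. Hence there are a set $I\subseteq[q]$ of size $k_0$ and a basis $(f_j)_{j\in I}$ of $K_0$ with
$$
f_j(y^*+u)=u_j+(\text{a linear form in }u_{I^c})+O(\|u\|^2).
$$
Substitute $u_j=\varepsilon w_j$ for $j\in I$ and $u_j=\varepsilon^2w_j$ otherwise. This preserves $\mathcal R_c$, while $\varepsilon^{-1}f_j\to w_j$. By semicontinuity, it suffices to prove the claim for
$$
\mathcal S=\operatorname{span}\{y_j:j\in I\}\oplus\mathcal R_c .
$$
Every edge in the graph of $\mathcal S$ contains $t$, and $\mathcal S$ is closed at every $y_j$. Proposition S.1 applies.

Put $e=d-c$. A set $U$ not containing $t$ has $\dim\mathcal S(U)-\nu|U|\le0$. For a set containing $t$, this quantity is
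$$
e-\nu+\sum_{j:\,y_j\in U}\big(ed+\mathbf 1\{j\in I\}-\nu\big).
$$
If $ed\ge\nu$, the maximum over all $U$ occurs at the full or the empty set. If $ed<\nu$, it occurs at the empty set. In either case the map has full rank.

*Step 2: impose $b$ further conditions.* Put $\mathcal G_+=K_0\oplus\mathcal R_a$ and $\mathcal G_-=K_0\oplus\mathcal R_{a+1}$. Fix a $\nu$-tuple $Z$ for which $R(Z)$ has full rank on both spaces. For $B\subseteq[n_0]$ of size $b$, define
$$
\mathcal G_B=\{\phi\in\mathcal G_+:\phi_{a+1}(y^k)=0\text{ for }k\in B\}.
$$
Its dimension is $k_0+(d-a)m-b=D_p-n_0p$. We choose $B$ so that $R(Z)$ has full rank on $\mathcal G_B$.

If $R(Z)$ is surjective on $\mathcal G_-$, any $B$ works. Otherwise it is injective on $\mathcal G_-$. Then $\phi\mapsto\phi_{a+1}$ identifies its kernel on $\mathcal G_+$ with a subspace $T\subseteq S$ of dimension $(\dim\mathcal G_+-\nu p)_+$. We need the evaluations indexed by $B$ to have rank $\min\{b,\dim T\}$ on $T$.

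If $a\ge1$, the evaluations at all the $y^k$ span the dual of $S$, so such a $B$ exists. If $a=0$, then $K_0=0$ by (S.3). In that case $Z$ and $T$ can be fixed before the $y^k$, and (E) gives the required rank with $B=[n_0]$.

In all cases, the kernel of $R(Z)$ on $\mathcal G_B$ has dimension $(D_p-np)_+$.

*Step 3: construct the sample.* Partition $[n_0]\setminus B$ into sets $B_1,\ldots,B_a$ of size $m$, and put $B_{a+1}=B$. Take the sample consisting of $Z$ and the points $(\ell\varepsilon,y^k)$ for $k\in B_\ell$.

For $\ell\le a$, the conditions $\partial_t\phi=0$ on $B_\ell$ say that $\partial_t\phi(\ell\varepsilon,\cdot)=0$ in $S$. Let $\Delta_\ell\phi\in S$ be the divided difference of $t\mapsto\partial_t\phi(t,\cdot)$ at $\varepsilon,\ldots,\ell\varepsilon$. For $\varepsilon\ne0$, the $t$-derivative conditions at these $n_0$ points are equivalent to
$$
\Delta_1\phi=\cdots=\Delta_a\phi=0,\qquad(\Delta_{a+1}\phi)(y^k)=0\quad(k\in B).
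$$
As $\varepsilon\to0$, we have $\Delta_\ell\phi\to\ell\phi_\ell$. The $y$-derivative conditions at the same points tend to $\nabla\phi_0(y^k)=0$.

The limiting system therefore says that $\phi\in\mathcal G_B$ and $R(Z)\phi=0$. By Step 2 and semicontinuity, the kernel for small $\varepsilon\ne0$ has dimension at most $(D_p-np)_+$. The same bound holds generically, and (1) gives equality. ∎

## D Proof of Theorem 2

In (i), Theorem 1 makes both objectives strongly convex.

For (ii), define
$$
\omega(\phi)=\sum_{k,i}g_i(x_i^k)\,\partial_i^2\phi(x^k).
$$
For $\eta\in K$ we have $M_n(s\eta)=s\,\omega(\eta)/n$. If $\omega(\eta)\ne0$, the objective is unbounded below whenever $\lambda J(\eta)<|\omega(\eta)|/n$. By Theorem 1, the rows of $R$ are almost surely independent. It remains to show that they stay independent when $\omega$ is appended.

For each pair $(k,i)$, replace $g_i$ by one of the given analytic functions, denoted $g_{ki}$. There are finitely many such assignments. For each one the augmented matrix is analytic on $\mathcal X^{np}$, so a single sample with independent rows suffices.

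Use the rescaling of Lemma S.1, with scale $\varepsilon^2$ in the first coordinate and $\varepsilon$ in the others. In the limit the basis is monomial, and $\varepsilon^4\omega$ becomes
$$
\omega_0(\phi)=\sum_{k=1}^nw_k\,\partial_1^2\phi(x^k),\qquad w_k=g_{k1}(c)>0 .
$$
It is therefore enough to rule out that $\omega_0$ vanishes on the monomial kernel for almost every sample of size $n$.

Suppose it does. Put $n_1=\lceil D/p\rceil-1\ge n+1$. For almost every sample of size $n_1$ and every $\eta$ in its kernel,
$$
\sum_{k=1}^nw_k\,\partial_1^2\eta(x^{\pi(k)})=0\qquad\text{for every injection }\pi:[n]\to[n_1].
$$
Changing one value of $\pi$ shows that the numbers $\partial_1^2\eta(x^l)$ are all equal. Since the $w_k$ are positive, these numbers are zero.

Thus $\partial_1\eta$ and its $x_1$-derivative vanish at all $n_1$ points. This function lies in $V\otimes S$, where $V$ consists of the polynomials of degree less than $d$ in $x_1$, and $\dim S=1+d(p-1)$. Since $d\ge2$,
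$$
2n_1\ge2d+d^2(p-1)-2\ge d\dim S .
$$
Lemma S.3 gives $\partial_1\eta\equiv0$. By symmetry no coordinate is stressed, so the kernel at size $n_1$ is zero. This contradicts $n_1p<D$. ∎

## E Proof of Theorem 4

Gaussian kernels allow each row of $R$ to be perturbed separately without changing the generic rank. The use of rank-one perturbations follows Lovász (1989). Averaging a rank bound over vertex orders is also used in rigidity theory (Villányi, 2025).

By (R), assume that every coordinate is stressed. Suppose the set $\Phi$ of flexible coordinates is nonempty. Let $R_\Phi$ consist of the rows $(k,i)$ of $R$ with $i\in\Phi$. Its left kernel is $N$, so
$$
\operatorname{rank}R_\Phi<n|\Phi|.\tag{S.4}
$$
Expand $\phi\in\mathcal F_G$ in the uncentered features, and let $\phi_{[i]}$ be the sum of the terms involving $x_i$.

*Step 1: perturb the rows.* Let $R_\Phi(X,u)$ have rows
$$
\phi\longmapsto\partial_i\phi(x^k)+u_{ki}\,\phi_{[i]}(x^k),\qquad i\in\Phi,\ k\le n .
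$$
At a feature $\psi$ containing the factor $L_r(x_i)$, the entry is
$$
\big(c_r/\sigma^2+u_{ki}-x_i^k/\sigma^2\big)\,\psi(x^k),
$$
and all other entries are zero. Every minor therefore has the form $\sum_\alpha P_\alpha(u-X/\sigma^2)e^{Q_\alpha(X)}$. Here the $P_\alpha$ are polynomials, and the $Q_\alpha$ are distinct real polynomials without constant term.

Such exponentials are linearly independent over the polynomials: along a general ray, one term of any nontrivial combination dominates. If a minor vanishes identically at $u=0$, every $P_\alpha$ is zero, so the minor vanishes for all $u$. Hence the maximal rank over $(X,u)$ is attained at $(X,0)$ for generic $X$.

Lemma S.2, applied in the variable $u_{ki}$, gives $v_i^k\phi_{[i]}(x^k)=0$ for $v\in N$ and $\phi\in\ker R_\Phi$. Since each $i\in\Phi$ is flexible, $\phi_{[i]}(x^k)=0$. We may therefore append all the rows $\phi\mapsto\phi_{[i]}(x^k)$, $i\in\Phi$, without changing the rank of $R_\Phi$.

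*Step 2: find a flexible vertex of small degree.* Order $\Phi$. Let $b_i$ count the neighbors of $i$ that precede it or lie outside $\Phi$. Assign to $i$ its main-effect columns and the columns of these $b_i$ edges. They span a space $V\otimes S_i$ with $V=\operatorname{span}\{L_r\}$ and $\dim S_i=1+db_i$.

Rows at $i$ vanish on the columns assigned to earlier vertices. The enlarged matrix is thus block triangular on the assigned columns, and Lemma S.3 gives
$$
\operatorname{rank}R_\Phi\ge\sum_{i\in\Phi}\min\{2n,\ d+d^2b_i\}.
$$
The reverse order gives the same bound with counts $b_i'$ satisfying $b_i+b_i'\ge\deg(i)$. Adding the two bounds and using (S.4),
$$
2n|\Phi|>\sum_{i\in\Phi}\min\{2n,\ d+d^2\deg(i)\}.
$$
Some $i\in\Phi$ therefore has $d+d^2\deg(i)<2n$.

*Step 3: conclude.* For $\eta\in K$, Step 1 shows that $\eta_{[i]}$ and $\partial_i\eta_{[i]}$ both vanish at every observation. The function $\eta_{[i]}$ lies in a space $V\otimes S$ of dimension $d+d^2\deg(i)<2n$. Lemma S.3 gives $\eta_{[i]}=0$, so $i$ is not stressed. This contradiction shows that $\Phi$ is empty, and (R) gives $\dim K=\delta_G(n)$. ∎
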